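# How Much History Do Belief Samples Need? A Sharp Threshold for Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much of the past a network must remember in order to learn from belief samples. In the rule of JafariNodeh, Ajorlou and Jadbabaie, each agent pools her private Bayesian belief geometrically with the empirical distributions of all the samples her neighbors have ever declared, and everyone learns the true state with probability one. We show that almost all of this history can be discarded, and we find the point at which forgetting destroys learning. If only the last $w_t$ samples are counted at time $t$, the critical window is
$$w_t^*=\frac{\log t}{b\,\log^{(h+1)}t}.$$
Here $\log^{(k)}$ is the $k$-fold iterated logarithm, $h$ is the largest distance from an agent to those who can rule out a false state, and $b$ is an explicit network weight. Above this threshold, every strongly connected network with collectively distinguishable states learns almost surely. Below it, on every undirected network with $h\ge3$, a whole group of agents becomes nearly certain of a false state infinitely often. We also construct, for each $k$, a network of $k+5$ agents on which no monotone discounting scheme and no monotone choice of prior counts can make a memory of order $\log t/\log^{(k)}t$ sufficient.

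## I. Introduction and related work

Models of social learning describe how people with partial information reach conclusions that none of them could reach alone. Exact Bayesian inference on a network is demanding, so much of the literature studies simple update rules and asks which resources these rules need.

The averaging model of [2] is the classical example. The authors of [3] add a stream of private signals, and prove that a strongly connected network learns whenever its members can collectively distinguish the states. The work in [4] gives behavioral foundations for geometric averaging. In these models agents exchange entire beliefs. Exchanging a single random sample is studied in [5] for estimating a histogram, and in [6] for social learning, where the sample-based version of [3] is shown to mislearn.

The closest work to ours is [1], which restores almost sure learning from samples. It does so by using memory: every sample that a neighbor has ever declared keeps the same weight as her latest one. Bounded memory has been examined in other settings. Agents in [7] disregard the history of their observations. In the sequential model of [8], observing a fixed number of predecessors can give learning in probability but not almost sure learning. Players in [9] respond to a fixed window of past play, and [10] studies networks of Pólya urns with a fixed memory. To our knowledge, no bound was known on the length of history that the rule of [1] requires.

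In this paper, we determine that length. Every slowly changing window that grows to infinity gives learning in probability. Almost sure learning has a threshold at $w_t^*$, which is $o(\log t)$ and does not depend on the strength of the signals. On every network we obtain the exact almost sure upper limit of the fraction of false samples in a window (Theorem 1). This is an analogue of the Erdős–Rényi law [11] for moving averages, with the depth of the network determining how many times a logarithm is iterated. We then show that changing the way agents forget cannot remove the obstruction (Theorem 2).

## II. Mathematical model

There are $n\ge2$ agents and a set $\Theta$ of $m\ge2$ states, of which $\theta^*$ is true. At each time $t=1,2,\dots$, agent $i$ receives a signal from a finite set, with law $l_i(\cdot|\theta^*)$. Signal profiles are i.i.d. over time, and all likelihoods $l_i(\cdot|\theta)$ are positive. Her private belief $\mu^P_{it}$ is the Bayesian posterior of the uniform prior given her first $t$ signals.

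The network is a row-stochastic matrix $A=(a_{ij})$ with positive diagonal. Agent $i$ observes the agents in $\mathcal N_i=\{j\ne i:a_{ij}>0\}$. We assume throughout that this graph is strongly connected, and that any two states have different likelihoods for some agent (*collective distinguishability*). The network is *undirected* if $a_{ij}>0$ implies $a_{ji}>0$; the two weights may differ.

At time $t$, agent $j$ declares a state $c_{jt}$. Given positive integers $w_t$, let $I_t=\{s\ge1: t-w_t\le s<t\}$ and put
$$N_{jt}(\theta)=\#\{s\in I_t:c_{js}=\theta\},\qquad n_{jt}(\theta)=1+N_{jt}(\theta),\qquad \hat\mu_{jt}(\theta)=\frac{n_{jt}(\theta)}{|I_t|+m}.\tag{1}$$
Agent $i$ forms the belief
$$\mu_{it}(\theta)\propto\mu^P_{it}(\theta)^{a_{ii}}\prod_{j\in\mathcal N_i}\hat\mu_{jt}(\theta)^{a_{ij}},\tag{2}$$
and draws $c_{it}\sim\mu_{it}$ using fresh, independent randomness. For $w_t=t$ this is the rule of [1], indexed so that the samples of round $t$ are first used in round $t+1$.

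We call the window *regular* if $w_t\to\infty$, $w_t/t\to0$, and $w_s/w_t\to1$ whenever $t\to\infty$ and $s/t\to1$. Any window asymptotic to $t^\alpha$ with $0<\alpha<1$, or to $K\log t/\log^{(k)}t$ with $K>0$ and $k\ge2$, is regular. Here $\log^{(0)}x=x$ and $\log^{(k+1)}x=\log\log^{(k)}x$.

## III. Model discussion and preliminaries

As in [1], [6], agent $i$ *learns* along a sample path if $\mu_{it}(\theta^*)\to1$ on that path. The threshold is expressed through the expert sets of [1].

**Definition 1.** For $\theta\ne\theta^*$, the *$\theta$-experts* are $\mathcal J_\theta=\{i:l_i(\cdot|\theta)\ne l_i(\cdot|\theta^*)\}$. Let $d_i(\theta)$ be the length of a shortest path from $i$ to $\mathcal J_\theta$ in which each agent observes the next. If $d_i(\theta)\ge1$, let
$$b_i(\theta)=\sum_{j:\ d_j(\theta)=d_i(\theta)-1}a_{ij}>0$$
be the weight that $i$ places on agents closer to the experts. Set
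$$h=\max_{i,\ \theta\ne\theta^*}d_i(\theta),\qquad b=\min\{b_i(\theta):d_i(\theta)=h\}.$$
A pair $(j,\theta)$ is *critical* if $d_j(\theta)=h$ and $b_j(\theta)=b$.

If $h=0$, every agent learns by Lemma 2(a) below, so we assume $h\ge1$. Define
$$w_t^*=\frac{\log t}{b\log^{(h+1)}t},\qquad \lambda=\liminf_{t\to\infty}\frac{w_t}{w_t^*}\in[0,\infty].$$
The function $\psi(x)=b\,x\log^{(h)}x$ is eventually increasing. Since $\log(Kw_t^*)\sim\log^{(2)}t$, we have
$$\psi(Kw_t^*)\sim K\log t\qquad\text{for every fixed }K>0.\tag{3}$$

**Definition 2.** A neighbor $j\in\mathcal N_i$ *sways* agent $i$ on $\theta$ if $i\notin\mathcal J_\theta$ and $a_{ij}>\sum_{j'\in\mathcal J_\theta}a_{ij'}$.

In particular, an agent with $d_i(\theta)\ge2$ is swayed by each of her neighbors.

It is helpful to see informally where the iterated logarithm comes from. With a window of length $w$, false samples typically have probability $w^{-c}$. One might therefore expect a whole window of them to have probability $e^{-\Theta(w\log w)}$, which would put the threshold at order $\log t/\log\log t$. There is, however, a far more likely route. The agents at distance one can err once every $\log w$ rounds, which has probability $e^{-O(w)}$. An error at distance two then costs only $\log\log w$ in the exponent, so those agents can err once every $\log\log w$ rounds, again with probability $e^{-O(w)}$. Each layer removes another logarithm, until a window of errors at distance $h$ has probability about $e^{-\psi(w)}$. We will prove that no route is cheaper. A similar balance produces iterated logarithms in the round–communication trade-off of [12].

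We use the following standard form of the Chernoff bounds.

**Lemma 1.** Let $X_1,\dots,X_w$ be adapted indicators, and let $p_s$ be the conditional probability of $X_s=1$ given the past. For $0<p<x$,
$$\mathbb P\Big(\sum_s X_s\ge xw,\ \max_s p_s\le p\Big)\le\Big(\frac{ep}{x}\Big)^{xw},\qquad \mathbb P\Big(\sum_s X_s\le \frac{pw}2,\ \min_s p_s\ge p\Big)\le e^{-pw/8}.$$

*Proof.* For every real $u$, the variable $\exp\big(u\sum_s X_s-(e^u-1)\sum_s p_s\big)$ has mean at most one. Apply Markov's inequality with $e^u=x/p$ and with $e^u=1/2$. ∎

## IV. Main Results

We first describe the typical behavior of (1)–(2), and then bound the probability of a relapse from both sides. The window is regular in Sections IV-A to IV-E.

### A. Beliefs over identifiable and non-identifiable states

Write $r_{jt}(\theta)=n_{jt}(\theta)/n_{jt}(\theta^*)$. Part (a) below is an almost sure form of the exponential decay proved in [1].

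**Lemma 2.** There is $\gamma>0$ such that, for almost every realization of the signals, the following hold for all large $t$, all histories of samples, and all $\theta\ne\theta^*$.

(a) If $i\in\mathcal J_\theta$, then $\mu_{it}(\theta)\le\mu_{it}(\theta)/\mu_{it}(\theta^*)\le e^{-\gamma t}$.

(b) If $i\notin\mathcal J_\theta$, then $\mu_{it}(\theta)\le\mu_{it}(\theta)/\mu_{it}(\theta^*)=\prod_{j\in\mathcal N_i}r_{jt}(\theta)^{a_{ij}}$.

(c) If $i\notin\mathcal J_\theta$, then for every $\theta'\in\Theta$,
$$\frac{\mu_{it}(\theta')}{\mu_{it}(\theta)}\le\prod_{j\in\mathcal N_i}\Big(\frac{\hat\mu_{jt}(\theta')}{\hat\mu_{jt}(\theta)}\Big)^{a_{ij}},\qquad\text{and}\qquad \mu_{it}(\theta)\ge\frac1m\prod_{j\in\mathcal N_i}\hat\mu_{jt}(\theta)^{a_{ij}}.$$

*Proof.* For an expert, the strong law of large numbers shows that $t^{-1}\log\big(\mu^P_{it}(\theta)/\mu^P_{it}(\theta^*)\big)$ converges to minus a positive Kullback–Leibler divergence. The neighbors multiply the ratio in (2) by at most $t$, which gives (a). For a non-expert, $\mu^P_{it}(\theta)=\mu^P_{it}(\theta^*)$, which gives (b). For large $t$ this common value is the largest entry of $\mu^P_{it}$. This gives the first inequality in (c), and summing over $\theta'$ gives the second. ∎

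Until the end of Section IV-E we condition on such a realization of the signals. We write $\mathbb P$ for the conditional law, and $\mathbb P_t$ when we also condition on the samples before time $t$. Almost sure statements and convergence in probability carry over to the unconditional law by integration. All asymptotic notation refers to $t\to\infty$ and is uniform over histories of samples.

When $t$ is understood, we write
$$w=w_t,\qquad \ell_k=\log^{(k)}w.$$
By regularity, for fixed $M$ and $k\ge0$,
$$\log^{(k)}w_s\sim\ell_k\qquad\text{uniformly over }|s-t|\le Mw.\tag{4}$$

### B. The typical frequency of declaring a false state

Say that a property of the time $s$ holds *near $t$* if, for every fixed $M$, the probability that it holds at all $s\in[t-Mw,t]$ tends to one. The next proof adapts the two-step argument of [1]: first raise the count of the true state, and then induct on the distance to the experts.

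**Lemma 3.** There is $\beta>0$ such that the following hold near $t$, for all $j$ and $\theta\ne\theta^*$:
$$\mu_{js}(\theta)\le w^{-\beta},\qquad N_{js}(\theta)\le w^{1-\beta},\qquad N_{js}(\theta)=0\ \text{ if }j\in\mathcal J_\theta.$$

*Proof.* Let $p=Cw^{-\alpha}$, with $C>0$ and $0<\alpha<1$ fixed. For any agent and any state,
$$\begin{aligned}\mu_{js}(\theta)\ge p\text{ near }t&\ \Longrightarrow\ N_{js}(\theta)\ge pw/3\text{ near }t,\\ \mu_{js}(\theta)\le p\text{ near }t&\ \Longrightarrow\ N_{js}(\theta)\le 4pw\text{ near }t.\end{aligned}\tag{5}$$
Indeed, for $s\in[t-Mw,t]$, the window $I_s$ lies in $[t-(M+2)w,t]$ and has length $(1+o(1))w$. Lemma 1, with $x=3p$, bounds each exceptional probability by $e^{-\Omega(pw)}$. A union bound over the $O(w)$ values of $s$ proves (5).

*The true state.* Let $\sigma=\max_i(1-a_{ii})\in(0,1)$. Suppose that all the ratios $r_{js}(\theta)$ are at most $Cw^\alpha$ near $t$, where $C\ge1$ and $0<\alpha\le1$. This holds with $C=2$ and $\alpha=1$. By Lemma 2(a,b), $\mu_{js}(\theta^*)\ge w^{-\sigma\alpha}/(mC)$ near $t$. By (5),
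$$n_{js}(\theta^*)\ge\frac{w^{1-\sigma\alpha}}{3mC},\qquad r_{js}(\theta)\le6mC\,w^{\sigma\alpha}$$
near $t$. Iterating finitely many times shows that, for every fixed $\alpha>0$, we have $n_{js}(\theta^*)\ge w^{1-\alpha}$ near $t$.

*A false state.* Let $a$ be the smallest positive entry of $A$. Put $\beta_d=(a/2)^d$ and $\alpha=\beta_h/2$. We show by induction on $d=d_j(\theta)$ that $n_{js}(\theta)\le w^{1-\beta_d}$ near $t$.

For $d=0$, Lemma 2(a) and a union bound give $N_{js}(\theta)=0$ near $t$. Let $d\ge1$. Near $t$, every neighbor $j'$ of $j$ has $r_{j's}(\theta)\le2w^\alpha$, and a neighbor at distance $d-1$ has $r_{j's}(\theta)\le w^{\alpha-\beta_{d-1}}$. Lemma 2(b) gives
$$\mu_{js}(\theta)\le2w^{\alpha-a\beta_{d-1}}\le2w^{-3\beta_d/2}.$$
Since $3\beta_d/2<1$, (5) yields $n_{js}(\theta)\le1+8w^{1-3\beta_d/2}\le w^{1-\beta_d}$ near $t$. The lemma follows with $\beta=\beta_h$. ∎

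### C. An upper bound on the probability of a relapse

For short windows, the exceptional probabilities in Lemma 3 need not be summable. We therefore introduce a larger set of configurations that is much harder to leave. Fix $\rho\in(0,1)$, and for $0\le d<h$ let
$$\phi_d(x)=\frac{(\log^{(h)}x)^2}{\log^{(d)}x}.$$
As $x\to\infty$,
$$\phi_d(x)\to0,\qquad x\phi_d(x)\to\infty,\qquad \log\frac1{\phi_d(x)}\sim\log^{(d+1)}x.\tag{6}$$

**Definition 3.** A time $s$ is *good* if every agent $j$ satisfies
$$N_{js}(\theta)\le w_s\,\phi_{d_j(\theta)}(w_s)\quad\text{for each }\theta\ne\theta^*\text{ with }d_j(\theta)<h,\tag{7}$$
$$\sum_{\theta\ne\theta^*:\ d_j(\theta)=h}N_{js}(\theta)\le\rho w_s.\tag{8}$$

**Lemma 4.** (a) At good times $s\to\infty$, we have $\hat\mu_{js}(\theta^*)\ge1-\rho-o(1)$ for all $j$. Moreover, if $d_j(\theta)=d\ge1$, then
$$\mu_{js}(\theta)\le\exp\big(-(b_j(\theta)-o(1))\log^{(d)}w_s\big).$$

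(b) Let $B_t$ be the event that every time in $I_t$ is good but $t$ is not. Then
$$\mathbb P(B_t)\le e^{-(\rho-o(1))\psi(w_t)}+nmt\,e^{-\gamma t/2}.$$

*Proof.* (a) The first claim follows from (6)–(8). It implies that $r_{j's}(\theta)=O(1)$ for every agent $j'$, and that $r_{j's}(\theta)=O(\phi_{d-1}(w_s))$ when $d_{j'}(\theta)=d-1$. By Lemma 2(b), $\mu_{js}(\theta)=O\big(\phi_{d-1}(w_s)^{b_j(\theta)}\big)$. Now use (6).

(b) On $B_t$, the bounds of part (a) hold throughout $I_t$, and (4) lets us replace $\log^{(d)}w_s$ by $\ell_d$ in them. There are three ways in which $t$ can fail to be good.

1. Condition (7) fails with $d_j(\theta)=0$. Then an expert has declared $\theta$ during $I_t\subset[t/2,t]$. By Lemma 2(a), this has probability at most $te^{-\gamma t/2}$.

2. Condition (7) fails with $d_j(\theta)=d$ and $1\le d<h$. Apply Lemma 1 with $p=e^{-(b_j(\theta)-o(1))\ell_d}$ and $x=\ell_h^2/\ell_d$. Since $\log(1/x)=o(\ell_d)$, the contribution to $\mathbb P(B_t)$ is at most
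$$\exp\big(-xw\,(b_j(\theta)-o(1))\ell_d\big)=\exp\big(-(b_j(\theta)-o(1))\,w\ell_h^2\big).$$
For large $t$ this is at most $e^{-\psi(w)}$.

3. Condition (8) fails for $j$. In each round of $I_t$, the probability that she declares a state with $d_j(\theta)=h$ is at most $p=me^{-(b-o(1))\ell_h}$. Lemma 1 with $x=\rho$ bounds the contribution by $e^{-(\rho-o(1))\psi(w)}$.

Summing over agents and states completes the proof. ∎

### D. A matching lower bound on the probability of a relapse

Fix a critical pair $(j,\theta)$, and abbreviate $d_i=d_i(\theta)$. If the network is undirected and $h\ge3$, let $\mathcal C$ be the connected component of $j$ in the subgraph induced by $\{i:d_i\ge2\}$.

**Lemma 5.** Let $0<\rho<2$ and $M=2h+2n$. Whatever the history before $t$, each of the following occurs at some time $s\in[t,t+Mw]$ with $\mathbb P_t$-probability at least $e^{-(\rho+o(1))\psi(w)}$.

(a) $\hat\mu_{js}(\theta)\ge\min\{\rho,1\}-o(1)$.

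(b) Provided $\rho>1$: every agent $i$ whom $j$ sways on $\theta$ has $\mu_{is}(\theta)\ge1-o(1)$.

(c) Provided $\rho>1$, the network is undirected and $h\ge3$: every $i\in\mathcal C$ has $\mu_{is}(\theta)\ge1-o(1)$.

*Proof.* A *script* is a deterministic set of pairs $(i,s)$ with $i\notin\mathcal J_\theta$ and $t\le s<t+Mw$. It is *followed* if $c_{is}=\theta$ for all its pairs. No condition is placed on any other sample.

Suppose that following the script before time $s$ guarantees $\mu_{is}(\theta)\ge e^{-x}$, for a deterministic number $x$. We then say that the pair $(i,s)$ *costs* at most $x$. By conditioning round by round, a script of total cost at most $X$ is followed with probability at least $e^{-X}$. Adding pairs to a script does not invalidate earlier bounds on costs.

*Step 1: a ladder of total cost $O(w)$.* Put $q_k=\lceil\ell_k\rceil$, so that $q_1\ge\dots\ge q_h$ for large $t$. For $1\le k\le h$, stage $k$ starts at time $t+2(k-1)w$. Each stage lasts until the next begins, and stage $h$ lasts until $t+Mw$. During stage $k$, script each non-expert $i$ at the times divisible by $q_{\min\{k,d_i\}}$.

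We claim that, as long as the ladder is followed,
$$\hat\mu_{is}(\theta)\ge\frac1{3\ell_k}\qquad\text{whenever }0\le k\le d_i\text{ and }t+2kw\le s\le t+Mw.\tag{9}$$
For $k=0$ this follows from $n_{is}(\theta)\ge1$. For $k\ge1$, the window $I_s$ lies within stages $k,\dots,h$, where agent $i$ has period at most $q_k$. Any $2q_k$ consecutive times in it include $q_k$ consecutive times of a single stage, and hence a scripted time. Thus $n_{is}(\theta)\ge w_s/(2q_k)$, which gives (9) for large $t$.

Consider a pair of agent $i$ in stage $k$, and put $\kappa=\min\{k,d_i\}$. Every neighbor of $i$ is at distance at least $\kappa-1$ from the experts, so (9) applies to it with index $\kappa-1$. By Lemma 2(c), the pair costs at most $\log(3m\ell_{\kappa-1})=\ell_\kappa+O(1)$. Agent $i$ has $O(w/\ell_\kappa)$ pairs in this stage. Hence the whole ladder costs $O(w)=o(\psi(w))$.

*Step 2: a run of errors by agent $j$.* Let $T=t+2hw$. The neighbors of $j$ at distance $h-1$ have total weight $b$, and her other neighbors are at distance $h$. By (9) and Lemma 2(c), a pair $(j,s)$ with $s\ge T$ costs at most
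$$b\ell_h+\ell_{h+1}+O(1)=(b+o(1))\ell_h.\tag{10}$$
Add to the ladder the pairs $(j,s)$ with $T\le s<T+\lceil\rho w\rceil$. The total cost is at most $(\rho+o(1))\psi(w)$, and (a) holds at $s=T+\lceil\rho w\rceil$.

*Step 3: the effect of a unanimous neighbor.* Let $s\ge T$, and suppose that the ladder has been followed. Suppose also that an agent $j'$ sways $i$ and has declared $\theta$ throughout $I_s$. For $\theta'\ne\theta$, the ratio $\hat\mu(\theta')/\hat\mu(\theta)$ at time $s$ equals $1/(w_s+1)$ for $j'$. It is at most $w_s+1$ for an expert, and at most $3\ell_1$ for any non-expert, by (9). Lemma 2(c) gives
$$\frac{\mu_{is}(\theta')}{\mu_{is}(\theta)}\le3\ell_1\,(w_s+1)^{-a_{ij'}+\sum_{j''\in\mathcal J_\theta}a_{ij''}}=o(1).\tag{11}$$
Thus $\mu_{is}(\theta)\ge1-o(1)$. If $\rho>1$, the run in Step 2 covers all of $I_s$ at $s=T+\lceil\rho w\rceil$, by (4). This proves (b).

*Step 4: spreading through $\mathcal C$.* Put $\varepsilon=(\rho-1)/2$ and $W=\lceil(1+\varepsilon)w\rceil$. For $i\in\mathcal C$, let $\delta_i\le n-1$ be her distance from $j$ within $\mathcal C$. Start again from the ladder, and script each $i\in\mathcal C$ at all times in $[T+\delta_iW,\,T+nW)$. Her window contains only $\theta$ from time $T+(\delta_i+1)W$ to time $T+nW$.

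Every member of $\mathcal C$ is swayed by each of her neighbors. At each newly scripted time, an agent $i\ne j$ has a neighbor whose window contains only $\theta$. By (11), her new pairs cost at most $\log2$ each.

The first $W+\lceil\varepsilon w\rceil$ new pairs of $j$ are bounded by (10). Since $h\ge3$, all neighbors of $j$ belong to $\mathcal C$, and they begin their runs at time $T+W$. After a further $\lceil\varepsilon w\rceil$ rounds, each of them has $\hat\mu(\theta)\ge\varepsilon/2$. By Lemma 2(c), the remaining pairs of $j$ cost $O(1)$ each.

The total cost is therefore at most $(1+2\varepsilon+o(1))\psi(w)=(\rho+o(1))\psi(w)$. At time $T+nW$, every member of $\mathcal C$ has a neighbor whose window contains only $\theta$, and (11) gives (c). ∎

### E. The critical window

**Theorem 1.** Consider the rule (1)–(2) with a regular window, on a strongly connected network with collectively distinguishable states and $h\ge1$. Let $\lambda=\liminf_t w_t/w_t^*$.

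1. For every $\lambda$ and every agent $i$, $\mu_{it}(\theta^*)\to1$ in probability.

2. With the conventions $1/0=\infty$ and $1/\infty=0$, almost surely
$$\limsup_{t\to\infty}\ \max_j\big(1-\hat\mu_{jt}(\theta^*)\big)=\min\{1,1/\lambda\}.$$

3. If $\lambda>1$, all agents learn with probability one.

4. If $\lambda<1$, $(j,\theta)$ is critical, and $j$ sways $i$ on $\theta$, then $\limsup_t\mu_{it}(\theta)=1$ almost surely.

5. If $\lambda<1$, the network is undirected and $h\ge3$, then for every critical pair $(j,\theta)$ and its component $\mathcal C$, almost surely
$$\limsup_{t\to\infty}\ \min_{i\in\mathcal C}\mu_{it}(\theta)=1.$$

*Proof.* Part 1 is contained in Lemma 3.

Suppose that $\lambda>1$, and choose $\rho\in(1/\lambda,1)$. By (3), $\liminf_t\rho\psi(w_t)/\log t>1$. Lemma 4(b) then gives $\sum_t\mathbb P(B_t)<\infty$. By Lemma 3, all times in $[t-2w_t,t]$ are good with probability tending to one, because $w^{-\beta}=o(\phi_d(w))$ for $1\le d<h$.

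For large $t$ and every $u\ge t$, we have $u-w_u\ge t-2w_t$. Indeed, if $u-w_u<t$, then $u/t=1+o(1)$, and regularity gives $w_u\le2w_t$. So if all times in $[t-2w_t,t]$ are good, and $u>t$ is the first later time that is not, then $B_u$ occurs. It follows that
$$\mathbb P(\text{some time }u\ge t\text{ is not good})\le o(1)+\sum_{u>t}\mathbb P(B_u)\longrightarrow0.$$
Almost surely, then, all large times are good. Lemmas 2(a) and 4(a) give part 3, and show that the upper limit in part 2 is at most $\rho$. Letting $\rho\downarrow1/\lambda$ along a sequence proves the upper bound in part 2. For $\lambda\le1$ that bound is trivial.

For the lower bounds we may assume $\lambda<\infty$. Take $\rho\in(0,2)$ with $\rho\lambda<1$, and $K>\lambda$ with $\rho K<1$. There are infinitely many $\tau$ with $w_\tau\le Kw_\tau^*$. For such $\tau$, regularity gives $w_t\sim w_\tau=O(\log\tau)$ uniformly over $t\in[\tau,\tau+\tau/\log\tau]$. This interval therefore contains $\tau^{1-o(1)}$ disjoint blocks of the form $[t,t+Mw_t]$.

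Fix any one of the applicable events of Lemma 5. By that lemma and (3), it occurs in each block with conditional probability at least $\tau^{-\rho K-o(1)}$, whatever happened before the block. The probability that it occurs in none of them is at most
$$\exp\big(-\tau^{1-\rho K-o(1)}\big)\longrightarrow0.$$
Hence, almost surely, it occurs at arbitrarily late times. Event (a), with $\rho\uparrow\min\{1,1/\lambda\}$, completes part 2. When $\lambda<1$ we may take $\rho>1$, and events (b) and (c) give parts 4 and 5. ∎

For an example, take two states and four agents on an undirected path, with the only expert at one end. Let the agent at the other end give weight $1/2$ to her neighbor, and let
$$w_t\sim\frac{K\log t}{\log\log\log\log t}.$$
Everyone learns almost surely if $K>2$. If $K<2$, the last two agents are simultaneously almost certain of the false state infinitely often.

**Corollary 1.** A regular window gives almost sure learning on every strongly connected network with collectively distinguishable states if and only if
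$$\frac{w_t\log^{(k)}t}{\log t}\to\infty\qquad\text{for every }k\ge2.$$

*Proof.* Under this condition $\lambda=\infty$ on every network with $h\ge1$, and part 3 applies. If the condition fails for some $k$, take two states and an undirected path with $h=\max\{k,3\}$ edges, whose only expert is an endpoint. Then $\lambda=0$, and part 5 applies. ∎

For instance, $w_t\sim\log t/\log^*t$ works on all networks, where $\log^*t$ is the least $k$ with $\log^{(k)}t\le1$.

**Remark 1.** Parts 4 and 5 need some hypothesis on the network. Suppose there are two states, and every non-expert gives the experts more weight than all her other neighbors together. By Lemma 2(a), the experts eventually declare only $\theta^*$. Lemma 2(b) then gives almost sure learning for every regular window, although part 2 still holds. We do not determine whether beliefs converge at $\lambda=1$, nor, in general, for $\lambda<1$ on networks where no critical pair sways anyone.

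### F. Other ways of forgetting

One might hope to do better by discounting old samples gradually, or by changing the initial count of one in (1). We show that the order $\log t/\log^{(k)}t$ remains out of reach for every $k$.

**Definition 4.** A *monotone forgetting scheme* specifies, for each $t\ge2$, a deterministic prior weight $\epsilon_t>0$ and deterministic weights $g_t(1)\ge\dots\ge g_t(t-1)\ge0$ with sum one. Both $\epsilon_t$ and $G_t(x)=\sum_{u\le x}g_t(u)$, for each $x$, are required to be nonincreasing in $t$. Agents use (2) with $\hat\mu_{j1}$ uniform and
$$\hat\mu_{jt}(\theta)=\frac{\epsilon_t+F_{jt}(\theta)}{1+m\epsilon_t},\qquad F_{jt}(\theta)=\sum_{u=1}^{t-1}g_t(u)\,\mathbf 1\{c_{j,t-u}=\theta\}.$$
The *median age* of the scheme is $v_t=\min\{x:G_t(x)\ge1/2\}$.

The conditions say that recent samples count at least as much as old ones, that the prior does not gain weight, and that memory does not shrink. They cover nondecreasing windows, power-law discounting, and exponential discounting with a nondecreasing discount factor.

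**Theorem 2.** For every $k\ge2$ there is a strongly connected network of $k+5$ agents, with two collectively distinguishable states, that has the following property. Under every monotone forgetting scheme with $v_t=O(\log t/\log^{(k)}t)$, some agent fails to learn with positive probability.

*Proof.* Let $\Theta=\{\theta^*,\theta\}$, $H=k+1$ and $\eta=1/(10H)$. The agents are $0,1,\dots,H+1,y,z$, and only agent $0$ has informative signals. The positive off-diagonal weights are
$$a_{i,i-1}=\eta\quad(1\le i\le H+1),\qquad a_{yz}=a_{zy}=\tfrac12,\qquad a_{y0}=a_{z0}=\tfrac14,\qquad a_{0,H+1}=a_{0y}=\tfrac13.$$
The diagonal takes the remaining weight. This network is strongly connected. The pair $y,z$ will defeat small prior weights, and the chain will defeat large ones.

*Case 1: $\sum_t\epsilon_t^{1/4}<\infty$.* Suppose that $y$ and $z$ have declared $\theta$ in every round before $t\ge2$. Whatever agent $0$ has done,
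$$\frac{\mu_{yt}(\theta^*)}{\mu_{yt}(\theta)}\le\Big(\frac{\epsilon_t}{1+\epsilon_t}\Big)^{1/2}\Big(\frac{1+\epsilon_t}{\epsilon_t}\Big)^{1/4}\le\epsilon_t^{1/4},$$
and the same holds for $z$. Both therefore declare $\theta$ forever with probability at least $\frac14\prod_{t\ge2}(1+\epsilon_t^{1/4})^{-2}>0$. On this event $\mu_{yt}(\theta)\to1$.

*Case 2: $\sum_t\epsilon_t^{1/4}=\infty$.* There are infinitely many $\tau$ with $\epsilon_\tau\ge\tau^{-5}$. We let $\tau\to\infty$ through these values. For $2\le s\le\tau$ and $0\le i\le H$,
$$\hat\mu_{is}(\theta)\ge\frac{\tau^{-5}}3,\qquad \hat\mu_{is}(\theta)\ge\min\Big\{F_{is}(\theta),\frac12\Big\},\qquad \mu_{i+1,s}(\theta)\ge\frac12\hat\mu_{is}(\theta)^\eta.\tag{12}$$

We first find a long interval on which the weights barely change. Put $V=\lceil C\log\tau/\log^{(k)}\tau\rceil$, with $C$ large enough that $V\ge v_\tau$. The sum $\sum_{x=1}^VG_s(x)$ lies in $[0,V]$, and each of its terms is nonincreasing in $s$. Split $[\tau/2,\tau]$ into $8V^2$ intervals of nearly equal length. On one of them, say $\mathcal I$, the sum decreases by at most $1/(8V)$. This interval has length $\tau^{1-o(1)}$. If $g$ denotes the weights at its first time, then
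$$|g_s(u)-g(u)|\le\frac1{8V}\qquad(s\in\mathcal I,\ u\le V).$$

Since $\sum_{u\le V}g(u)\ge G_\tau(V)\ge1/2$, there is a largest $U\le V$ with $g(U)\ge1/(4V)$. The ages in $(U,V]$ carry weight at most $1/4$. Define $\tilde g(u)=g(u)/2$ for $u\le U$, and $\tilde g(u)=0$ otherwise. Then $\tilde g$ is nonincreasing, and
$$g_s\ge\tilde g\quad(s\in\mathcal I),\qquad \tilde g(U)\ge\frac1{8V},\qquad \sum_u\tilde g(u)\ge\frac18.$$

Let $L=\lceil\log^{(2)}\tau\rceil$, and choose periods as follows.

- **(A)** If $\sum_{u\ge L}\tilde g(u)\ge1/16$, put $q_i=\lceil\log^{(i)}\tau\rceil$ for $2\le i<H$, and $q_H=1$.
- **(B)** Otherwise $\sum_{u<L}\tilde g(u)\ge1/16$. Replace $U$ by $\min\{U,L\}$, and put $q_i=1$ for $2\le i\le H$.

In both cases put $q_1=U$. Take a block $[t,t+HU]\subset\mathcal I$. As in Lemma 5, script agent $i\in\{1,\dots,H\}$ to declare $\theta$ at the multiples of $q_i$ in $[t+(i-1)U,\,t+HU)$. If the script is followed, then
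$$F_{1s}(\theta)\ge\frac1{8V}\quad(t+U\le s\le t+HU),\qquad F_{is}(\theta)\ge\frac1{16q_i}\quad(2\le i\le H,\ t+iU\le s\le t+HU).\tag{13}$$
The first bound holds because agent $1$ has a scripted sample of age at most $U$. The second is immediate in case (B). In case (A), the scripted ages up to $U$ are $u_0,u_0+q_i,\dots$, with $u_0\le q_i\le L$. Since $\tilde g$ is nonincreasing, their total weight is at least $q_i^{-1}\sum_{u\ge u_0}\tilde g(u)\ge1/(16q_i)$.

We now add up the costs, using (12) and (13). Agent $1$ has $H$ pairs, whose total cost is at most
$$5H\eta\log\tau+O(1)=\tfrac12\log\tau+O(1).$$
A pair of agent $i\ge2$ costs $O(\log^{(i)}\tau)$. In case (A), agents $2,\dots,H-1$ thus cost $O(V)$ in total, and agent $H$ costs $O(V\log^{(k+1)}\tau)$. In case (B), agents $2,\dots,H$ cost $O(L^2)$ in total. All these amounts are $o(\log\tau)$.

The script is therefore followed with probability at least $\tau^{-1/2-o(1)}$, whatever the past. When it is followed, (12) and (13) give $\mu_{H+1,\,t+HU}(\theta)\ge1/32$. The interval $\mathcal I$ contains $\tau^{1-o(1)}$ disjoint blocks, so this happens in one of them with probability tending to one. Hence $\limsup_t\mu_{H+1,t}(\theta)\ge1/32$ almost surely. ∎

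**Remark 2.** Theorems 1 and 2 concern the geometric pooling rule (2). They do not restrict protocols whose messages can be designed freely, such as those of [13].
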